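# A Martingale-Free Convergence Proof for Stochastic Mirror Descent in Variationally Coherent Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Zhou, Mertikopoulos, Bambos, Boyd and Glynn that, in a variationally coherent problem, the last iterate of stochastic mirror descent (SMD) approaches the solution set with probability 1. We give a short, self-contained proof. The usual energy inequality shows that the residuals $\langle\nabla g(X_n),X_n-p\rangle$, taken at one fixed minimizer $p$, are summable against the step sizes. Expanding a square then shows that the *squared* residuals have finite total variation, which forces them to vanish. The argument needs no differential equation, recurrence theorem or martingale limit theorem. It also dispenses with the original regularity assumption on the mirror map.

## 1 Introduction

Mirror descent [12] and its dual averaging form [13] are basic tools of stochastic optimization, and their classical guarantees concern averaged iterates in convex programs. Zhou et al. [18] went beyond this setting by introducing *variationally coherent* problems, which may be non-convex. Their main result [18, Theorem 4.4] says that the distance from the last iterate of SMD to the solution set tends to zero almost surely.

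The original proof is long. Two martingale limit theorems first show that the iterates return infinitely often to every neighborhood of the solution set. The iterates are then compared with an ordinary differential equation through the theory of asymptotic pseudotrajectories [3]. Finally, an induction over time windows shows that they eventually stop leaving.

The simplest earlier proof we know is in the journal version [19, Theorem 4.1], which states convergence to a single random minimizer. It keeps the recurrence theorem and replaces the differential equation by Gladyshev's supermartingale lemma. One can shorten it further with the Robbins–Siegmund theorem [16], along the lines of Bottou [5] and of Orabona and Pál [15]. Even then, this route has three ingredients beyond the energy inequality:

1. a supermartingale convergence theorem, to show that the energy relative to a minimizer converges;
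2. a two-way comparison of energy and distance, one direction of which is a regularity assumption on the mirror map;
3. when minimizers are not unique, a passage from each fixed minimizer to the random one selected by the trajectory.

**Our Contributions.** We prove [18, Theorem 4.4] with none of these three ingredients. We never show that the energy converges, and follow instead the residual $R_n=\langle\nabla g(X_n),X_n-p\rangle$. Its increments are bounded in mean by a multiple of the step size, which is not summable. The increments of $R_n^2$ carry an extra factor $R_n$, and step size times $R_n$ is exactly what the energy inequality makes summable. Almost sure convergence then follows because a nonnegative series with finite expectation is almost surely finite. The entire proof consists of Lemma 3.2, Proposition 3.3 and Theorem 4.1.

Several ideas here have precedents. Section 3 is the standard dual averaging estimate [13], written with the Fenchel coupling [11, 18] and reproved for completeness; summability of the residuals is also used in [15]. That an integrable, slowly varying function must vanish at infinity is Barbălat's lemma [2], with discrete versions in [1, 10]. Differentiating a power of the function is a known device for such statements [8, 17]. For gradient descent, Bottou [5] feeds a first summability bound into a second one for the squared gradient norm and concludes by quasi-martingale convergence; see also [6, Corollary 4.12]. The general theorem of Li and Milzarek [9, Theorem 2.1], in the line of [4, 14], could also be applied after Section 3, but its proof uses martingale convergence and an analysis of excursions.

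Our contribution is the estimate (4.2), which sums the increments *absolutely*, noise included, and so makes those tools unnecessary. We are not aware of an earlier proof of the theorem by this route.

## 2 Setup and Preliminaries

Let $\mathcal V$ be a finite-dimensional real space with norm $\|\cdot\|$, and let $\mathcal V^*$ be its dual, with dual norm $\|\cdot\|_*$. Given a nonempty compact convex set $\mathcal X\subset\mathcal V$ and a random function $G(\cdot\,;\xi)$ on it, the problem is

$$\text{minimize } g(x)=\mathbb E[G(x;\xi)]\quad\text{over } x\in\mathcal X. \tag{Opt}$$

We keep the first two assumptions of [18].

**Assumption 1.** For almost every $\xi$, the function $G(\cdot\,;\xi)$ is of class $C^1$.

**Assumption 2.** The sampled gradients satisfy:

- (a) for some $\sigma<\infty$, we have $\mathbb E\|\nabla G(x;\xi)\|_*^2\le\sigma^2$ for all $x\in\mathcal X$;
- (b) the map $x\mapsto\mathbb E[\nabla G(x;\xi)]$ is Lipschitz on $\mathcal X$.

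As usual, these give $\nabla g(x)=\mathbb E[\nabla G(x;\xi)]$: integrate $\nabla G$ along a segment and apply Fubini's theorem. In particular, $g$ is continuous and $\mathcal X^*=\arg\min_{\mathcal X}g$ is nonempty.

*Remark 2.1.* The text of [18] asks for bounded second moments, while the accompanying formula only displays finiteness at each $x$. The uniform bound (a) is the one used in its proof (supplement, equation (3.13)) and stated in [19, Assumption 2]. This is the reading one must adopt, since under pointwise finiteness alone the theorem is false (Example 4.2).

### 2.1 Variational Coherence

**Definition 2.1** ([18])**.** Problem (Opt) is *variationally coherent* if

$$\langle\nabla g(x),x-x^*\rangle\ge0\qquad(x\in\mathcal X,\ x^*\in\mathcal X^*), \tag{VC}$$

and equality holds exactly when $x\in\mathcal X^*$.

From now on we assume coherence, fix one minimizer $p\in\mathcal X^*$, and define the *residual*

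$$r(x)=\langle\nabla g(x),x-p\rangle .$$

All we use from Definition 2.1 is that $r\ge0$ and that $r$ has no zero outside $\mathcal X^*$. Being the pairing of two bounded Lipschitz maps, $r$ is Lipschitz on $\mathcal X$, say with constant $L$.

### 2.2 Stochastic Mirror Descent

Let $h\colon\mathcal X\to\mathbb R$ be $K$-strongly convex for some $K>0$. That is, for $x,x'\in\mathcal X$ and $t\in[0,1]$,

$$h((1-t)x+tx')\le(1-t)h(x)+th(x')-\tfrac K2t(1-t)\|x'-x\|^2. \tag{2.1}$$

The associated *mirror map* is

$$Q(y)=\arg\max_{x\in\mathcal X}\{\langle y,x\rangle-h(x)\}.$$

As in [18], the maximum is understood to be attained, which holds whenever $h$ is lower semicontinuous. The maximizer is unique by (2.1).

**Algorithm 1 (SMD).** Choose $Y_0\in\mathcal V^*$. For $n=0,1,2,\dots$, set

$$X_n=Q(Y_n),\qquad Y_{n+1}=Y_n-\alpha_{n+1}\hat g_{n+1},\qquad\text{where }\hat g_{n+1}=\nabla G(X_n;\xi_{n+1}).$$

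Here the $\xi_n$ are independent copies of $\xi$, and the step sizes $\alpha_n>0$ satisfy

$$\sum_n\alpha_n^2<\infty,\qquad\sum_n\alpha_n=\infty. \tag{2.2}$$

Write $\mathbb E_n$ for conditional expectation given $\xi_1,\dots,\xi_n$. These samples determine $X_n$ and are independent of $\xi_{n+1}$, so

$$\mathbb E_n[\hat g_{n+1}]=\nabla g(X_n),\qquad\mathbb E_n\|\hat g_{n+1}\|_*^2\le\sigma^2. \tag{2.3}$$

## 3 Summability of the Residuals

This section bounds the weighted sum of the residuals $R_n=r(X_n)$. The energy is the same as in [18].

**Definition 3.1.** The *Fenchel coupling* of $p\in\mathcal X$ and $y\in\mathcal V^*$ is

$$F(p,y)=\max_{z\in\mathcal X}\{\langle y,z-p\rangle-h(z)+h(p)\}.$$

The maximum is attained at $z=Q(y)$, and the choice $z=p$ shows that $F\ge0$.

**Lemma 3.2.** *For all $y,y'\in\mathcal V^*$:*

1. $\|Q(y')-Q(y)\|\le\frac1K\|y'-y\|_*$.
2. $F(p,y')\le F(p,y)+\langle y'-y,Q(y)-p\rangle+\frac1K\|y'-y\|_*^2$.

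*Proof.* Put $x=Q(y)$ and $x'=Q(y')$. The function $\langle y,\cdot\rangle-h$ is at least as large at $x$ as at $(1-t)x+tx'$. Applying (2.1), dividing by $t$ and letting $t\downarrow0$ gives

$$h(x')\ge h(x)+\langle y,x'-x\rangle+\tfrac K2\|x'-x\|^2.$$

Add the same inequality with $(x,y)$ and $(x',y')$ exchanged. The result is $K\|x'-x\|^2\le\langle y'-y,x'-x\rangle$, which gives part 1.

Next, $z=x'$ attains the maximum defining $F(p,y')$ and is a competitor in the one defining $F(p,y)$. Hence

$$F(p,y')-F(p,y)\le\langle y'-y,x'-p\rangle=\langle y'-y,x-p\rangle+\langle y'-y,x'-x\rangle .$$

Bounding the last term by part 1 gives part 2. ∎

**Proposition 3.3.** *The iterates of Algorithm 1 satisfy*

$$\sum_{n\ge0}\alpha_{n+1}\,\mathbb E R_n\le F(p,Y_0)+\frac{\sigma^2}K\sum_{n\ge1}\alpha_n^2<\infty. \tag{3.1}$$

*Proof.* Apply part 2 of Lemma 3.2 to $Y_n$ and $Y_{n+1}$, and take expectations using (2.3):

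$$\mathbb E F(p,Y_{n+1})\le\mathbb E F(p,Y_n)-\alpha_{n+1}\,\mathbb E R_n+\frac{\sigma^2}K\alpha_{n+1}^2 .$$

All these expectations are finite by induction on $n$. Sum over $n$ and use $F\ge0$. ∎

## 4 Global Convergence Results

### 4.1 Stochastic Almost Sure Convergence

The following is [18, Theorem 4.4], with the regularity assumption on $Q$ (Assumption 3 there) omitted.

**Theorem 4.1.** *Let* (Opt) *be variationally coherent and let Assumptions 1 and 2 hold. Then, for every $Y_0$, the iterates of Algorithm 1 satisfy*

$$\operatorname{dist}(X_n,\mathcal X^*)\to0\quad\text{almost surely.}$$

*Proof.* Put $\Delta_n=R_{n+1}-R_n$ and $c=L\sigma/K$. Part 1 of Lemma 3.2 gives $|\Delta_n|\le(L/K)\,\alpha_{n+1}\|\hat g_{n+1}\|_*$. By (2.3) and the Cauchy–Schwarz inequality,

$$\mathbb E_n[\Delta_n^2]\le c^2\alpha_{n+1}^2,\qquad\mathbb E_n|\Delta_n|\le c\,\alpha_{n+1}. \tag{4.1}$$

Now $R_{n+1}^2-R_n^2=2R_n\Delta_n+\Delta_n^2$, and $R_n\ge0$ is determined by $\xi_1,\dots,\xi_n$. Therefore

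$$\mathbb E\,\big|R_{n+1}^2-R_n^2\big|\le2c\,\alpha_{n+1}\,\mathbb E R_n+c^2\alpha_{n+1}^2. \tag{4.2}$$

The right-hand side is summable by (3.1) and (2.2). Thus both of the nonnegative series

$$\sum_n\big|R_{n+1}^2-R_n^2\big|\qquad\text{and}\qquad\sum_n\alpha_{n+1}R_n$$

have finite expectation, and so both are almost surely finite.

Fix an outcome for which they are finite. By the first series, $R_n^2$ converges, and hence so does $R_n$. By the second series and $\sum_n\alpha_n=\infty$, the limit is $0$. Every cluster point of $(X_n)$ is then a zero of the continuous function $r$, so it lies in $\mathcal X^*$. Since $\mathcal X$ is compact, $\operatorname{dist}(X_n,\mathcal X^*)\to0$. ∎

*Remark 4.1.* The proof is the same whether or not the minimizer is unique. Its conclusion is that of [18], namely convergence to the solution set, which means $X_n\to p$ when $\mathcal X^*=\{p\}$. We do not address the additional assertion of [19] that, for regular mirror maps, the iterates select a single point of a larger solution set.

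The rest of the paper discusses the hypotheses and is not needed for Theorem 4.1.

### 4.2 Non-Lipschitz Gradients and Deterministic Convergence

Exact gradients that need not be Lipschitz are treated by a separate argument in [18, Theorem 4.1]. The proof above covers that case too, with or without noise.

**Corollary 4.2.** *Theorem 4.1 holds without Assumption 2(b). In particular, it applies to mirror descent with exact gradients on any variationally coherent $C^1$ objective.*

*Proof.* By Assumption 2(a), the family $\{\nabla G(x;\xi)\}_{x\in\mathcal X}$ is uniformly integrable. With Assumption 1, this makes $\mathbb E[\nabla G(\cdot\,;\xi)]$ continuous, and it equals $\nabla g$ as before. So $r$ is continuous, and Proposition 3.3 holds unchanged. Consider the classical Lipschitz envelope

$$\tilde r(x)=\min_{z\in\mathcal X}\{r(z)+\|x-z\|\}.$$

It is $1$-Lipschitz, satisfies $0\le\tilde r\le r$, and vanishes only where $r$ does. Hence (3.1) holds for $\tilde r(X_n)$, and the proof of Theorem 4.1 applies with $\tilde r$ in place of $r$. ∎

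### 4.3 The Role of the Assumptions

In [18], the map $Q$ is called *regular* if $Q(y_n)\to x$ implies $F(x,y_n)\to0$. Omitting this condition enlarges the scope of the theorem even for the Euclidean regularizer.

*Example 4.1 (A mirror map that is not regular).* Let $\mathcal X$ be the closed unit disk and $h=\frac12\|\cdot\|_2^2$. Take unit vectors $x_n\to x$ with $x_n\ne x$, and put

$$y_n=\lambda_nx_n,\qquad\lambda_n=1+\frac1{1-\langle x_n,x\rangle}.$$

Then $Q(y_n)=x_n\to x$, but $F(x,y_n)=\lambda_n(1-\langle x_n,x\rangle)\ge1$.

The second example justifies Remark 2.1.

*Example 4.2 (Pointwise finite moments do not suffice).* Take $\mathcal X=[-1,1]^2$, $h=\frac12\|\cdot\|_2^2$, $\alpha_n=1/(n+1)$ and $Y_0=(1,0)$. Here $Q$ clips each coordinate to $[-1,1]$, and

$$F(x,y)=\tfrac12\|Q(y)-x\|_2^2+\langle y-Q(y),Q(y)-x\rangle .$$

The $i$-th term of the inner product vanishes unless $Q(y)_i\in\{-1,1\}\setminus\{x_i\}$. It therefore vanishes when $Q(y)$ is close to $x$, so $Q$ is regular.

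Let $\xi=(S,J)$, where $S$ is a uniform random sign and $J$ is an independent positive integer with $\mathbb P(J\ge j)=1/j$. Choose smooth functions $\psi_1,\psi_2,\dots$ on $\mathbb R$ with pairwise disjoint supports, such that $\psi_j=1$ near $1/j$. Define

$$G((u,v);\xi)=\tfrac12(u^2+v^2)+S\,v\sum_{j\le J}(j+1)\psi_j(u).$$

Every sample function is smooth. At a fixed point of $\mathcal X$ at most one index $j$ contributes, so $G$ and $\nabla G$ are bounded random variables there. Moreover, $g(x)=\frac12\|x\|_2^2$ and $\mathbb E[\nabla G(x;\xi)]=x$. The problem is thus coherent, with a Lipschitz mean gradient and $\mathcal X^*=\{0\}$.

By induction, the first coordinate of both $Y_n$ and $X_n$ is $1/(n+1)$. Their second coordinates, $w_n$ and $v_n$ respectively, then satisfy

$$w_n=w_{n-1}-\frac{v_{n-1}}{n+1}-S_n\mathbf 1_{\{J_n\ge n\}}.$$

If $X_n\to0$, then $w_n=v_n$ for large $n$, and this recursion forces $J_n<n$ for all large $n$. But the events $\{J_n\ge n\}$ are independent with probabilities $1/n$, so almost surely infinitely many occur, by the second Borel–Cantelli lemma [7]. Hence, with probability 1, the iterates do not converge to $\mathcal X^*$.
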